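\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\yv}{\bm{y}}
\newcommand{\bs}{\bm{\beta}^*}
\newcommand{\noise}{\sigma_\varepsilon^2}
\newcommand{\Rb}{\overline{R_{\X}}}
\newcommand{\Vb}{\overline{V_{\X}}}
\newcommand{\lT}{\overline{\lambda_T}}
\newcommand{\lS}{\overline{\lambda^*}}

\title{Does the Risk Bound for $\yv$-Free Ridge Regression\\ Need a Computer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allerbo and Sch\"on showed that ridge regression can be tuned without the response $\yv$ while keeping its asymptotic risk below $2.45$ times the optimum, for all aspect ratios and all signal-to-noise ratios between $1$ and $80$. Their proof combines a monotonicity analysis, two derivative bounds, and a numerical maximization over a fine grid. We give a short proof of the same theorem that can be checked by hand. The asymptotic bias and variance satisfy an identity from which the aspect ratio is easily eliminated, and the bound then follows from the Cauchy--Schwarz inequality, in two cases.
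\end{abstract}

\section{INTRODUCTION}
The best regularization strength for ridge regression depends on the signal-to-noise ratio, SNR, about which the covariates carry no information. How much is lost if it is nevertheless chosen from the covariates alone? \citet{allerbo2026} choose it so that the variance of the out-of-sample predictions is as close as possible to that of the noise, a criterion they call MSV-Tr. Their main theorem (Theorem~1 in their paper) gives this choice in closed form in the high-dimensional limit, and states that it costs less than a factor $2.45$ in risk when the SNR is in $[1,80]$.

The constant leaves very little slack, and the original proof reaches it by numerically maximizing the quotient of the two risks. We never form this quotient. Instead, we compare the selected model with an arbitrary ridge model, and ask only which of the two is more regularized. The comparison needs neither a formula for the optimal risk nor a case distinction on the aspect ratio.

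Our \textbf{main contribution} is a \textbf{short, computer-free proof} of the theorem, with the same constant and the same range of parameters. It consists of
\begin{itemize}
\item writing the asymptotic bias as a function of the asymptotic variance, and
\item deducing the bound with constant $1+\sqrt2$ against more regularized models, using only $\text{SNR}\geq1$, and with constant $2.45$ against less regularized models, using only $\text{SNR}\leq80$.
\end{itemize}

Our only external input is the standard formula for the limiting bias and variance of ridge regression, which is also where the original proof starts. Appendix~\ref{sec:proofs} contains the complete argument.

\section{NOTATION}
The training data are $\X\in\R^{n\times d}$ and $\yv=\X\bs+\bm{\varepsilon}\in\R^n$, and $\bm{x}^*\in\R^d$ is an out-of-sample covariate. The noise is i.i.d.\ and independent of the covariates, with mean zero and variance $\noise>0$. We write $s:=\|\bs\|_2^2/\noise$ for the SNR. The ridge prediction is
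\[
\hat f^*=\bm{x}^{*\top}(\X^\top\X+n\lambda\bm{I}_d)^{-1}\X^\top\yv,
\]
where $\lambda=0$ stands for minimum-norm least squares. Its conditional risk is $R_{\X}(\lambda):=\E\big((\hat f^*-\bm{x}^{*\top}\bs)^2\,|\,\X\big)=B_{\X}(\lambda)+V_{\X}(\lambda)$, with squared bias $B_{\X}$ and variance $V_{\X}$. A bar indicates an asymptotic quantity.

\section{RELATED WORK}
\textbf{Selecting the Regularization without $\yv$:}
The criterion and the theorem are due to \citet{allerbo2026}, whose proof is the only earlier one that we know of. They first confine the maximum of the risk quotient to aspect ratios in $[\frac12,2]$, by a sign analysis of its derivative with several subcases. They then bound the two partial derivatives of the quotient on $[\frac12,2]\times[1,80]$, and maximize it over a grid with spacing $10^{-5}$, i.e.\ over roughly $10^{12}$ points. Our proof has none of these three steps.

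\medskip\noindent
\textbf{Asymptotic Risk of Ridge Regression:}
The limiting risk and its minimizer have been studied by, e.g., \citet{dicker2016}, \citet{dobriban2018}, and \citet{hastie2022}, and the bias--variance trade-off by \citet{liu2020}. It is well known that the formulas simplify when $\lambda$ is replaced by an effective regularization $\kappa$; see \citet{cheng2022}, \citet{bach2023}, and, for the isotropic case in explicit form, \citet{atanasov2024}. We borrow this change of variables: our $t$ is $1/(1+\kappa)$. Proposition~\ref{thm:tradeoff} is thus a restatement of known formulas, which we rederive for completeness. What we add is the comparison in Lemmas~\ref{thm:more} and~\ref{thm:less}.

\section{WHY DOES \texorpdfstring{$\yv$}{y}-FREE RIDGE REGRESSION STAY CLOSE TO OPTIMAL?}
We first recall the limiting risk and reduce it to a relation between bias and variance. We then state the theorem and explain where its constants come from.

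\subsection{The Bias as a Function of the Variance}
\label{sec:setting}
The setting is that of \citet[Corollary~5]{hastie2022}, on which the theorem of Allerbo and Sch\"on is built. The entries of $\X$ and $\bm{x}^*$ are i.i.d.\ with mean zero, variance one, and a finite moment of order $4+\eta$ for some $\eta>0$. The values of $\noise$ and $s>0$ are fixed, and $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$. That corollary states that, for each $\lambda>0$, almost surely,
\begin{equation}
\label{eq:risk}
V_{\X}(\lambda)\to\Vb(\lambda)=\noise v^2,\qquad
R_{\X}(\lambda)\to\Rb(\lambda)=\noise\,(v^2+sb^2),
\end{equation}
where $v=v(\lambda)>0$ and $b=b(\lambda)>0$ are given by
\begin{equation}
\label{eq:vb}
v^2=\gamma\int\frac{\xi}{(\xi+\lambda)^2}\,dF(\xi),\qquad
b^2=\int\frac{\lambda^2}{(\xi+\lambda)^2}\,dF(\xi).
\end{equation}
Here $F$ is the Marchenko--Pastur law, the probability distribution on $[0,\infty)$ whose Stieltjes transform $m:=\int(\xi+\lambda)^{-1}dF(\xi)$ satisfies
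\begin{equation}
\label{eq:mp}
\gamma\lambda m^2+(1-\gamma+\lambda)m=1.
\end{equation}
At $\lambda=0$, the asymptotic quantities are the limits as $\lambda\downarrow0$ (see Remark~\ref{rem:zero}). It is clear from Equation~\ref{eq:vb} that $v$ is continuous and strictly decreases to $0$ as $\lambda$ grows, while $b$ is non-decreasing and lies in $[0,1]$.

\begin{prop}
\label{thm:tradeoff}
Let $t_0:=\min(1,1/\gamma)$. As $t$ increases through $(0,t_0]$,
\begin{equation}
\label{eq:param}
\lambda=\frac1t+\gamma t-1-\gamma\quad\text{decreases from $\infty$ to $0$, and}\quad
v^2=\frac{\gamma t^2}{1-\gamma t^2},\quad b^2=\frac{(1-t)^2}{1-\gamma t^2}.
\end{equation}
(The one exception is $\gamma=t=1$, where $\lambda=0$, $v=\infty$, and $b=0$.) Consequently, whenever $v<\infty$,
\begin{equation}
\label{eq:tradeoff}
b=\sqrt{1+v^2}-\frac{v}{\sqrt\gamma}.
\end{equation}
\end{prop}

\begin{remark}
\label{rem:zero}
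At $t=t_0$, the pair $(v^2,b^2)$ is $\big(\frac{\gamma}{1-\gamma},0\big)$ for $\gamma<1$ and $\big(\frac1{\gamma-1},1-\frac1\gamma\big)$ for $\gamma>1$. These are the limits for minimum-norm least squares \citep[Proposition~2 and Theorem~1]{hastie2022}. For $\gamma=1$, its variance diverges, since $V_{\X}(0)\geq V_{\X}(\lambda)$ for all $\lambda>0$. Equation~\ref{eq:risk} therefore extends to $\lambda=0$.
\end{remark}

\subsection{The Risk Bound}
\begin{thm}[\citealp{allerbo2026}]
\label{thm:main}
In the setting of Section~\ref{sec:setting}, the regularization selected by MSV-Tr is
\[
\lT:=\argmin_{\lambda\geq0}\left|\noise-\Vb(\lambda)\right|=
\begin{cases}
3\sqrt{\gamma/2}-\gamma-1 & \text{if }\frac12<\gamma<2,\\
0 & \text{otherwise},
\end{cases}
\]
and $\Rb$ attains its minimum at $\lS=\gamma/s$. For every $\gamma\in(0,\infty)$ and every $s\in[1,80]$,
\[
\Rb(\lT)\big/\Rb(\lS)<2.45.
\]
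\end{thm}

The proof uses that Equation~\ref{eq:tradeoff} is linear in $1/\sqrt\gamma$. Writing it once for $\lT$ and once for a competing $\lambda$, we can eliminate $\gamma$. A more regularized competitor has at least the bias of the selected model, so its advantage is greatest at low SNR. This case gives the constant $1+\sqrt2$. A less regularized competitor has a larger variance, so its advantage is greatest at high SNR. This case reduces to an inequality in one variable, with coefficient $\sqrt{2.45\cdot80}=14$.

\begin{remark}
Neither constant has much room for improvement. For $\gamma=\frac12$ and $s=1$, we have $\Rb(\lT)=\noise$, while $t=2-\sqrt2$ in Equation~\ref{eq:param} gives $\Rb(\lS)=(\sqrt2-1)\noise$. The quotient is exactly $1+\sqrt2$. For $\gamma=\frac{25}{32}$ and $s=80$, we have $\Rb(\lT)=\frac{37}{5}\noise$, while $t=\frac{24}{25}$ gives the risk $\frac{106}{35}\noise$. The quotient is at least $\frac{259}{106}>2.443$.
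\end{remark}

\section{CONCLUSIONS}
We proved the risk bound of Allerbo and Sch\"on from one identity between the asymptotic bias and variance, together with the Cauchy--Schwarz inequality. The only numerical work is a few multiplications in the proof of Lemma~\ref{thm:less}, and each end of the SNR interval is used in exactly one of the two cases. Like the theorem itself, the argument is specific to isotropic covariates, for which Equation~\ref{eq:tradeoff} holds.

\appendix
\section{PROOFS}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{thm:tradeoff}]
For $\lambda>0$, let $t:=1-\lambda m=\int\frac{\xi}{\xi+\lambda}\,dF(\xi)\in(0,1)$. Equation~\ref{eq:mp} becomes
\[
\lambda t=(1-t)(1-\gamma t).
\]
This is the stated formula for $\lambda$, and it forces $t<t_0$. On $(0,t_0)$, we have $d\lambda/dt=-(1-\gamma t^2)/t^2<0$, with $\lambda\to\infty$ at the left end and $\lambda\to0$ at the right end. Differentiating the integral for $t$, and using $\lambda^2=\lambda(\xi+\lambda)-\lambda\xi$ in the integral for $b^2$, we get
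\[
v^2=-\gamma\,\frac{dt}{d\lambda}=\frac{\gamma t^2}{1-\gamma t^2},\qquad
b^2=1-t-\frac{\lambda v^2}{\gamma}=\frac{(1-t)^2}{1-\gamma t^2}.
\]
The case $\lambda=0$ follows by letting $t\uparrow t_0$. Finally, $\sqrt{1+v^2}=1/\sqrt{1-\gamma t^2}$ and $v/\sqrt\gamma=t/\sqrt{1-\gamma t^2}$, whose difference is $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By definition, $\lT$ minimizes $|1-v^2|$. Recall that $v$ is strictly decreasing in $\lambda$, and note that $v\leq1$ if and only if $\gamma t^2\leq\frac12$. At $\lambda=0$, we have $\gamma t^2=\min(\gamma,1/\gamma)$. Hence, if $\gamma\notin(\frac12,2)$, then $v(0)\leq1$ and $\lT=0$. Otherwise, $v=1$ is attained at $t=1/\sqrt{2\gamma}<t_0$, which gives $\lT=3\sqrt{\gamma/2}-\gamma-1$. With $v_T:=v(\lT)$ and $b_T:=b(\lT)$, we have thus also shown that
\begin{equation}
\label{eq:vT}
0<v_T\leq1,\quad\text{with $v_T=1$ if $\lT>0$.}
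\end{equation}

Next, by the Cauchy--Schwarz inequality, for $\lambda>0$,
\[
v^2+sb^2=\int\frac{\gamma\xi+s\lambda^2}{(\xi+\lambda)^2}\,dF(\xi)\geq\int\frac{dF(\xi)}{\xi/\gamma+1/s},
\]
with equality at $\lambda=\gamma/s$. So $\lS=\gamma/s$ minimizes $\Rb$ on $(0,\infty)$, and by continuity on $[0,\infty)$.

Since $1+\sqrt2<2.45$, the risk bound follows by taking $\lambda=\lS$ in Lemma~\ref{thm:more} or Lemma~\ref{thm:less} below, according to whether $\lS\geq\lT$ or $\lS<\lT$.
\end{proof}

\begin{lemma}
\label{thm:more}
If $\lambda\geq\lT$ and $s\geq1$, then $v_T^2+sb_T^2\leq(1+\sqrt2)(v^2+sb^2)$.
\end{lemma}

\begin{lemma}
\label{thm:less}
If $0<\lambda<\lT$ and $s\leq80$, then $v_T^2+sb_T^2<2.45\,(v^2+sb^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{thm:more}]
Let $q:=\sqrt2-1$, so that $2q+q^2=1$ and $1/q=1+\sqrt2$. Equation~\ref{eq:tradeoff}, at $\lambda$ and at $\lT$, gives
\[
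b+(1-b_T)\frac{v}{v_T}
=\sqrt{1+v^2}-\frac{\sqrt{1+v_T^2}-1}{v_T}\,v
\stackrel{(a)}{\geq}\sqrt{1+v^2}-qv
\stackrel{(b)}{\geq}\sqrt{2q}.
\]
Step \emph{(a)} uses Equation~\ref{eq:vT} and the chord bound $\sqrt{1+x^2}\leq1+qx$ on $[0,1]$. Step \emph{(b)} is the Cauchy--Schwarz inequality for $(1,v)$ and the unit vector $(\sqrt{2q},q)$. Applying the Cauchy--Schwarz inequality to the left-hand side, we get
\[
2q\leq\big(1+(1-b_T)^2\big)\big(b^2+v^2/v_T^2\big).
\]
Since $b_T\in[0,1]$,
\[
(1+b_T^2)\big(1+(1-b_T)^2\big)=1+\big(1-b_T(1-b_T)\big)^2\leq2.
\]
Multiplying the former inequality by $v_T^2(1+b_T^2)/(2q)$ therefore yields
\[
v_T^2+v_T^2b_T^2\leq(1+\sqrt2)(v^2+v_T^2b^2).
\]
It remains to add $(s-v_T^2)\,b_T^2\leq(1+\sqrt2)(s-v_T^2)\,b^2$, which holds because $s\geq1\geq v_T^2$ and $0\leq b_T\leq b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{thm:less}]
By Equation~\ref{eq:vT}, $v>v_T=1$. Equation~\ref{eq:tradeoff}, at $\lambda$ and at $\lT$, gives
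\[
vb_T=b+h,\qquad\text{where }h:=\sqrt2\,v-\sqrt{1+v^2}>0.
\]
With $w:=2.45v^2-1>0$, we have
\[
14h\stackrel{(a)}{<}19.8v-(11.9v+7.37)=7.9v-7.37\stackrel{(b)}{<}w.
\]
Step \emph{(a)} uses $2\cdot14^2=392<392.04=19.8^2$, and the Cauchy--Schwarz inequality with $11.9^2+7.37^2=195.9269<14^2$. Step \emph{(b)} holds because $2.45v^2-7.9v+6.37$ has discriminant $62.41-62.426<0$. (The intermediate line is close to the tangents of $14h$ and $w$ at $v=1.6$.) One more application of the Cauchy--Schwarz inequality, with $1+w=2.45v^2$ and $14^2=2.45\cdot80$, gives
\[
v^2b_T^2<\Big(b+\frac{w}{14}\Big)^2\leq(1+w)\Big(b^2+\frac{w}{14^2}\Big)=v^2\Big(2.45\,b^2+\frac{w}{80}\Big).
\]
Since $0<s\leq80$, we conclude that
\[
v_T^2+sb_T^2<1+2.45\,sb^2+w=2.45\,(v^2+sb^2).\qedhere
\]
\end{proof}

\end{document}
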